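# ERROR BOUNDS FOR CONVEX CONIC INEQUALITIES AT ALMOST EVERY POINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng and Ng, and later Hu and He, gave a subdifferential condition under which the conic inequality $F(x)\le_K F(\bar x)$ has a stable error bound at a given point $\bar x$. We fix a $K$-convex function $F$ of finitely many variables and ask how large the set of points $\bar x$ without an error bound can be. For a pointed, semialgebraic and amenable cone in a finite dimensional space, we prove that at Lebesgue almost every $\bar x$ the inequality has an error bound if and only if its linearization has one. The same holds for scale-invariant Hölder bounds. No constraint qualification, smoothness or semialgebraicity is required of $F$. In particular, local forms of the bounds of Hoffman and Sturm hold almost everywhere for finite convex systems and for matrix-convex inequalities, respectively. Semi-infinite systems behave differently: we construct a compact family of smooth strictly convex functions on the plane with no Hölder error bound at any point of a set of positive area.

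**Key words:** *error bound, conic inequality, Abadie constraint qualification, amenable cone, Nikodym set*

**Mathematics Subject Classification:** *49J52, 49J53, 90C31, 28A75*

## 1 Introduction

An error bound estimates the distance to the solution set of a system by the amount by which the system is violated. Linear systems have such estimates without any qualification, by the work of Hoffman [8] and its conic extensions [14, 20]. For general convex systems, the known results assume a condition of Slater type [17] or characterize error bounds through Abadie's condition at all nearby solutions [10, 13]. Stability under perturbation of the data is studied in [9, 11, 21].

Throughout, $\Omega\subset\mathbb R^n$ is a nonempty open convex set and $Y\ne\{0\}$ is a Banach space ordered by a pointed closed convex cone $K$, with dual cone $K^+$. A function $F:\Omega\to Y$ is *$K$-convex* if $y^*\circ F$ is convex for every $y^*\in K^+$. It is *strictly $K$-convex* if these functions are strictly convex for $y^*\neq0$. As in [9, 21], we consider

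$$F(x)\le_K F(\bar x).\tag{CIE}$$

Its solution set and residual are

$$S(\bar x):=\{x\in\Omega\mid F(x)\le_KF(\bar x)\},\qquad r_{\bar x}(x):=d(F(x)-F(\bar x),-K).$$

We say that (CIE) has an *error bound of order* $\alpha\in(0,1]$ at $\bar x$ if there are $c,\delta>0$ such that

$$d(x,S(\bar x))\le c\,\|x-\bar x\|^{1-\alpha}\,r_{\bar x}(x)^\alpha\qquad\forall x\in B(\bar x,\delta).\tag{1.1}$$

For $\alpha=1$ this is the usual local *error bound*. For $\alpha<1$ it is a scale-invariant strengthening of the Hölder bound $d(x,S(\bar x))\le c\,r_{\bar x}(x)^\alpha$.

For $K$-convex $F$, the subdifferential used in [9, 21] is

$$\partial_KF(\bar x)=\bigcup\{\partial(y^*\circ F)(\bar x)\mid y^*\in K^+,\ \|y^*\|=1\}.$$

Write $\mathrm{bd}(C):=\mathrm{cl}(C)\setminus\mathrm{int}(\mathrm{cl}(C))$. Our starting point is the following pair of known results. The first is a special case of [9, Theorem 3.6], and the second comes from [8] and [20].

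**Theorem 1.1.** *Suppose that $\dim Y<\infty$ or $\mathrm{int}(K)\ne\emptyset$. Let $F$ be continuous and $K$-convex, with $0\notin\mathrm{bd}(\partial_KF(\bar x))$. Then (CIE) has a stable error bound at $\bar x$. That is, (1.1) holds with $\alpha=1$ and a common constant $c$ for all continuous $K$-convex functions $F+H$ for which $\limsup_{x\to\bar x}\|H(x)-H(\bar x)\|/\|x-\bar x\|$ is small enough.*

**Theorem 1.2.** *Let $F$ be linear and $\dim Y<\infty$.*

(i) *If $K$ is polyhedral, then (CIE) has an error bound at every point.*

(ii) *If $K$ is the cone $\mathbb S^m_+$ of positive semidefinite $m\times m$ matrices, then (CIE) has an error bound of order $2^{1-m}$ at every point.*

In (CIE), the reference point determines the right-hand side. A single function $F$ therefore poses one error bound problem at each point of $\Omega$, and it is natural to ask:

> *How large can the set of points $\bar x$ be at which the error bound, or the hypothesis of Theorem 1.1, fails?*

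We have not found this question in the literature. Genericity theorems such as [6, 19] vary the right-hand side or a linear objective, and they do not answer it. Indeed, if $\mathrm{int}(K)\neq\emptyset$, Slater's condition for (CIE) fails exactly at the weak Pareto minimizers of $F$. These can fill a set of positive measure, although $F$ maps all of them into the boundary of the convex set $F(\Omega)+K$.

In this paper we give two contrasting answers. Suppose first that $\dim Y<\infty$, $K$ is semialgebraic and $F$ is $K$-convex. Then Abadie's condition holds at almost every $\bar x$ (Theorem 3.2). If $K$ is also amenable, then at almost every $\bar x$, (CIE) has error bounds of exactly the same orders as its linearization (Theorem 3.3). Thus Theorem 1.2 holds for all $K$-convex functions, with "almost every" in place of "every". If $F$ is strictly $K$-convex, the hypothesis of Theorem 1.1 holds almost everywhere, even without amenability (Theorem 3.5).

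For semi-infinite systems, on the other hand, Abadie's condition, the hypothesis of Theorem 1.1 and all Hölder error bounds can fail together on a set of positive area. This happens for $C^\infty$ strictly convex data on $\mathbb R^2$ (Theorem 3.9).

## 2 Preliminaries

We write $|E|$ for Lebesgue measure and $\mathrm{ri}$ for relative interior. A *face* of $K$ is a convex subcone $\Phi$ such that $y_1,y_2\in K$ and $y_1+y_2\in\Phi$ imply $y_1,y_2\in\Phi$. When $\dim Y<\infty$, the cone $K$ is *amenable* [14] if each face $\Phi$ admits $\kappa>0$ with

$$d(y,\Phi)\le\kappa\,d(y,K)\qquad\forall y\in\mathrm{span}\,\Phi.$$

Polyhedral cones, second-order cones, $\mathbb S^m_+$ and their finite products are semialgebraic, and they are amenable by [14, Propositions 9, 11 and 33].

For a linear map $A:\mathbb R^n\to Y$, put

$$L_A:=\{v\mid Av\le_K0\},\qquad \Phi_A:=\{y\in K\mid y\le_K-Aw\text{ for some }w\in\mathbb R^n\}.$$

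Clearly $\Phi_A$ is a face of $K$. It is the minimal face of the system $Av\le_K0$ in the sense of Borwein and Wolkowicz [3].

Let $F$ be $K$-convex, and let $D$ be the set of its points of differentiability. For $x\in D$ we have

$$F'(x)(z-x)\le_KF(z)-F(x)\qquad\forall z\in\Omega.\tag{2.1}$$

Set

$$L(x):=L_{F'(x)},\quad V(x):=\mathrm{span}\,L(x),\quad\Phi(x):=\Phi_{F'(x)},\quad T(x):=\mathrm{cl}\,\mathrm{cone}(S(x)-x).$$

By (2.1), $S(x)-x\subset T(x)\subset L(x)$. *Abadie's condition* at $x$ is the equality $T(x)=L(x)$.

We use three known facts. For (i), see [18, Theorem 13.51]; for (ii), see [5, Chapters 6 and 7]; (iii) is Mirkil's theorem [15].

**Lemma 2.1.**

(i) *The gradient of a finite convex function on $\Omega$ is differentiable, relative to its domain, at almost every point.*

(ii) *A semialgebraic multifunction with nonempty values has a semialgebraic selection. The domain of a semialgebraic map is a finite union of $C^1$ submanifolds, on each of which the map is $C^1$.*

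(iii) *A finite dimensional closed convex cone is polyhedral if all its linear images in $\mathbb R^2$ are closed.*

**Lemma 2.2.** *If $\dim Y<\infty$ and $v\in\mathrm{ri}\,L_A$, then $-Av\in\mathrm{ri}\,\Phi_A$.*

*Proof.* Let $y\in\Phi_A$, say $0\le_Ky\le_K-Aw$. Then $w\in L_A$, so $v-\varepsilon w\in L_A$ for small $\varepsilon>0$. Hence
$$0\le_K-A(v-\varepsilon w)\le_K-Av-\varepsilon y\le_K-Av,$$
and so $-Av-\varepsilon y\in\Phi_A$. As $y\in\Phi_A$ was arbitrary, $-Av\in\mathrm{ri}\,\Phi_A$. □

**Lemma 2.3.** *Let $\dim Y<\infty$ and let $F$ be $K$-convex. Let $\theta$ be a semialgebraic map from the space of linear maps $\mathbb R^n\to Y$ into a Euclidean space. Then $F$ is locally Lipschitz, and almost all of $\Omega$ is covered by countably many compact subsets of $D$, on each of which $\theta\circ F'$ is Lipschitz.*

*Proof.* Since $K$ is pointed, $K^+$ contains a basis of $Y^*$. The corresponding coordinates of $F$ are convex. Hence $F$ is locally Lipschitz, $D$ is a Borel set of full measure, and $F'$ is continuous on $D$. The sets
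$$D_k:=\{x\in D\mid\|F'(z)-F'(x)\|\le k\|z-x\|\ \ \forall z\in D\cap B(x,1/k)\}$$
are closed in $D$, and they cover almost all of $\Omega$ by Lemma 2.1(i). The map $F'$ is Lipschitz on every subset of $D_k$ of diameter less than $1/k$.

By Lemma 2.1(ii), the domain of $\theta$ is a countable union of compact sets on which $\theta$ is Lipschitz. Intersecting their preimages under $F'$ with small Borel pieces of the $D_k$ gives countably many Borel sets on which $\theta\circ F'$ is Lipschitz. Inner regularity of Lebesgue measure completes the proof. □

Finally, we fix a convex $C^\infty$ function $\psi:\mathbb R\to\mathbb R$ with $\psi=0$ on $(-\infty,0]$ and $0<\psi'\le1$ on $(0,\infty)$.

## 3 Main Results

We begin with a measure-theoretic observation. Arguments of this kind are familiar from the study of endpoints of transport rays [7].

**Lemma 3.1.** *Let $E\subset\mathbb R^n$ be compact and let $v:E\to\mathbb R^n$ be Lipschitz. Then for almost every $x\in E$ there is $s>0$ with $x-sv(x)\in E$.*

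*Proof.* The points admitting such an $s$ form a $\sigma$-compact set. If the assertion fails, the remaining points contain a compact set $C$ with $|C|>0$. Let $\Lambda$ be a Lipschitz constant of $v$, and put $C_s:=\{x-sv(x)\mid x\in C\}$.

For small $s>0$, the map $x\mapsto x-sv(x)$ has an inverse with Lipschitz constant $(1-s\Lambda)^{-1}$. Thus $|C_s|\ge(1-s\Lambda)^n|C|$. However, $C_s$ is disjoint from $C$ and lies within distance $s\max\|v\|$ of it, so $|C_s|\to0$ as $s\downarrow0$. This is a contradiction. □

Part (ii) of the next theorem says that, at almost every point, the minimal face of the linearization also confines the nonlinear function.

**Theorem 3.2.** *Let $\dim Y<\infty$, let $K$ be semialgebraic, and let $F$ be $K$-convex. Then almost every $\bar x\in\Omega$ belongs to $D$ and satisfies:*

(i) $T(\bar x)=L(\bar x)$;

(ii) *$F(\bar x+w)-F(\bar x)\in\mathrm{span}\,\Phi(\bar x)$ for all sufficiently small $w\in V(\bar x)$.*

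*Proof.* (i) For a closed ball $U\subset\mathbb R^n$ with rational center and radius, let
$$Z_U:=\{x\in D\mid L(x)\cap U\ne\emptyset,\ \ x+sw\notin S(x)\ \ \forall s>0,\ \forall w\in U\}.$$
The first condition is closed in $D$, and the second fails on a $\sigma$-compact subset of $\Omega$. So $Z_U$ is Borel. Since $T(x)$ is a closed cone, every $x\in D$ with $T(x)\neq L(x)$ lies in some $Z_U$. It suffices to show that $|Z_U|=0$.

By Lemma 2.1(ii), there is a semialgebraic map $\theta$ with $\theta(A)\in L_A\cap U$ whenever this set is nonempty. Put $v:=\theta\circ F'$, and suppose that $|Z_U|>0$. By Lemma 2.3, $v$ is Lipschitz on a compact subset of $Z_U$ of positive measure. Lemma 3.1 then gives $x,x'\in Z_U$ and $s>0$ with $x'=x-sv(x)$. By (2.1),
$$0\le_K-sF'(x)v(x)\le_KF(x')-F(x).$$
Thus $x'+sv(x)=x\in S(x')$ with $v(x)\in U$. This contradicts $x'\in Z_U$.

(ii) Now choose a semialgebraic map $\theta$ with $\theta(A)\in\mathrm{ri}\,L_A$. The function $A\mapsto\dim\Phi_A$ is also semialgebraic. By Lemma 2.3, it is enough to prove (ii) almost everywhere on a compact set $E\subset D$ on which $\theta\circ F'$ is Lipschitz and $\dim\Phi(\cdot)$ is constant.

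By (i) and Lemma 3.1, almost every $x\in E$ satisfies $T(x)=L(x)$ and admits $s>0$ with $x':=x-sv\in E$, where $v:=\theta(F'(x))$. Fix such a point. Applying (2.1) at both $x$ and $x'$ gives

$$0\le_K-sF'(x)v\le_KF(x')-F(x)\le_K-sF'(x')v.\tag{3.1}$$

Hence the face $\Phi(x')$ contains $-F'(x)v$, which lies in $\mathrm{ri}\,\Phi(x)$ by Lemma 2.2. It follows that $\Phi(x)\subset\Phi(x')$. The two faces have equal dimension, so they have the same span $M$.

For $z\in S(x')$, (2.1) gives $0\le_KF(x')-F(z)\le_K-F'(x')(z-x')$. Therefore

$$F(z)\in F(x')+M\qquad\forall z\in S(x').\tag{3.2}$$

By (3.1), $S(x)\subset S(x')$. So the convex set $C:=(S(x')-x)\cap V(x)$ contains $S(x)-x$ and the point $-sv$. The closed cone generated by $C$ thus contains $L(x)-\mathbb R_+v$, which equals $V(x)$ because $v\in\mathrm{ri}\,L(x)$. Consequently $C$ is a neighborhood of $0$ in $V(x)$. For $w\in C$, apply (3.2) to $x+w$ and to $x$ to obtain $F(x+w)-F(x)\in M$. □

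**Theorem 3.3.** *Let $\dim Y<\infty$, let $K$ be semialgebraic and amenable, and let $F$ be $K$-convex. Then for almost every $\bar x\in\Omega$ the following hold.*

(i) *There are $c,\delta>0$ such that*
$$d(x,S(\bar x))\le c\,\big(d(x-\bar x,V(\bar x))+r_{\bar x}(x)\big)\qquad\forall x\in B(\bar x,\delta).$$

(ii) *For each $\alpha\in(0,1]$, (CIE) has an error bound of order $\alpha$ at $\bar x$ if and only if the linear inequality $F'(\bar x)w\le_K0$ has one at $w=0$.*

*Proof.* Let $\bar x$ be as in Theorem 3.2. We may assume that $\bar x=0$ and $F(0)=0$. Drop $\bar x$ from the notation, and put $A:=F'(0)$ and $M:=\mathrm{span}\,\Phi$.

(i) Take $v\in\mathrm{ri}\,L$. For small $s>0$ we have $F(sv)/s\in M$, and this vector tends to $Av\in-\mathrm{ri}\,\Phi$. Hence there are $x_0=sv\in\Omega$ and $\eta>0$ such that
$$F(x_0)+e\le_K0\qquad\text{for all }e\in M\text{ with }\|e\|\le\eta.$$

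We now use Robinson's argument [17] inside $V$. Let $z\in V$ be small, so that $F(z)\in M$. By amenability, $F(z)\in e-\Phi$ for some $e\in M$ with $\varepsilon:=\|e\|\le\kappa\,r(z)$. If $\varepsilon=0$, then $z\in S$. Otherwise, with $\lambda:=\varepsilon/(\varepsilon+\eta)$,
$$F((1-\lambda)z+\lambda x_0)\le_K(1-\lambda)e+\lambda F(x_0)=\lambda\Big(\frac\eta\varepsilon e+F(x_0)\Big)\le_K0.$$
In both cases $d(z,S)\le(\kappa/\eta)\|z-x_0\|\,r(z)$. For a general small $x$, apply this to its orthogonal projection $z$ onto $V$. Since $r$ is Lipschitz near $0$, (i) follows.

(ii) Suppose that the linear inequality has an error bound of order $\alpha$. Since $Ax\le_KF(x)$, for small $x$ we have
$$d(x,V)\le d(x,L)\le c_1\|x\|^{1-\alpha}d(Ax,-K)^\alpha\le c_1\|x\|^{1-\alpha}r(x)^\alpha.$$
Also $r(x)\le(\Lambda\|x\|)^{1-\alpha}r(x)^\alpha$, where $\Lambda$ is a local Lipschitz constant of $F$. Together with (i), these estimates give (1.1).

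Conversely, suppose that (1.1) holds. Since $S\subset L$, for every $w$ and small $s>0$,
$$d(w,L)\le\frac{d(sw,S)}s\le c\,\|w\|^{1-\alpha}\,d\Big(\frac{F(sw)}s,-K\Big)^\alpha.$$
Letting $s\downarrow0$ gives the bound for $A$. □

**Corollary 3.4.** *Let $\dim Y<\infty$.*

(i) *If $K$ is polyhedral and $F$ is $K$-convex, then (CIE) has an error bound at almost every point.*

(ii) *If $K$ is not polyhedral, there is a linear $F:\mathbb R^2\to Y$ for which (CIE) has an error bound at no point.*

(iii) *If $K=\mathbb S^m_+$ and $F$ is $K$-convex, then (CIE) has an error bound of order $2^{1-m}$ at almost every point.*

*Proof.* Parts (i) and (iii) follow from Theorems 3.3 and 1.2.

For (ii), $K^+$ is not polyhedral, so Lemma 2.1(iii) gives a linear $A:\mathbb R^2\to Y$ with $A^*(K^+)$ not closed. Suppose that $F=A$ has an error bound at some point. By translation and homogeneity, $d(w,L_A)\le c\,d(Aw,-K)$ for all $w$. Each $p\in\mathrm{cl}(A^*(K^+))$ is nonpositive on $L_A$, and so
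$$\langle p,w\rangle\le\|p\|\,d(w,L_A)\le c\|p\|\,d(Aw,-K)\qquad\forall w.$$
Thus $p$ is a subgradient at $0$ of the function on the right. The convex chain rule gives $p\in A^*(K^+)$. So $A^*(K^+)$ is closed, a contradiction. □

**Theorem 3.5.** *Let $\dim Y<\infty$, let $K$ be semialgebraic, and let $F$ be strictly $K$-convex. Then for almost every $\bar x\in\Omega$ we have $0\notin\mathrm{bd}(\partial_KF(\bar x))$, and (CIE) has a stable error bound at $\bar x$.*

*Proof.* Let $\bar x$ be as in Theorem 3.2, and put $A:=F'(\bar x)$. The set
$$\partial_KF(\bar x)=\{A^*y^*\mid y^*\in K^+,\ \|y^*\|=1\}$$
is compact. If it does not contain $0$, then $0$ is not in its boundary.

Otherwise $A^*y_0^*=0$ for some unit $y_0^*\in K^+$. Then $\bar x$ is the unique minimizer of $y_0^*\circ F$, so $S(\bar x)=\{\bar x\}$. By Theorem 3.2(i), $L(\bar x)=\{0\}$. As $L(\bar x)$ is the polar of the convex cone $A^*(K^+)$, that cone is $\mathbb R^n$. The convex set $\{A^*y^*\mid y^*\in K^+,\ \|y^*\|\le1\}$ is therefore absorbing, and hence a neighborhood of $0$.

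This neighborhood lies in $\partial_KF(\bar x)$, since $A^*y^*=A^*(y^*+ty_0^*)$ and $\|y^*+ty_0^*\|=1$ for a suitable $t\ge0$. So again $0\notin\mathrm{bd}(\partial_KF(\bar x))$. Theorem 1.1 gives the last assertion. □

The next example shows that the exceptional null set need not be lower dimensional.

**Example 3.6.** Let $\varphi:\mathbb R\to\mathbb R$ be continuous with compact support. Choose compactly supported $C^\infty$ functions $\varphi_j$ with $|\varphi_j-\varphi|\le1/j$, and put
$$h(x_1,x_2):=x_1^2+\sum_{j\ge1}\varepsilon_j\Big[\psi\big(x_2-\varphi_j(x_1)-\tfrac1j\big)+\psi\big(\varphi_j(x_1)-\tfrac1j-x_2\big)\Big].$$
The Hessian of the $j$th bracket is at least $-2\|\varphi_j''\|_\infty\,\mathrm{diag}(1,0)$. Hence $h$ is convex and $C^\infty$ if the $\varepsilon_j>0$ are small enough. Moreover, $\partial h/\partial x_2$ has the sign of $x_2-\varphi(x_1)$.

Let $K:=\mathbb R_+\times\{0\}$ and $F(x):=(h(x),x_1)$. Off the graph of $\varphi$, the map $F$ is a local diffeomorphism, so (CIE) has an error bound. On the graph, $S(\bar x)=\{\bar x\}$ and $r_{\bar x}(\bar x+(0,s))=o(|s|)$, so it has none. The exceptional set is thus exactly the graph of $\varphi$. Pasting together the examples of [1], one can make its Hausdorff dimension equal to $2$.

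We now turn to semi-infinite systems. The construction uses a subdivision of triangles in the spirit of the sprouting constructions for the Kakeya problem (cf. [4]).

Every triangle $\Delta$ below is closed and nondegenerate and has a marked vertex $a_\Delta$, its *apex*. Put
$$u_\Delta(z):=\frac{a_\Delta-z}{\|a_\Delta-z\|}\qquad(z\in\mathrm{int}\,\Delta).$$
Picture the side opposite the apex as horizontal, with the apex above it. Given $\rho\in(0,1)$ and $N\in\mathbb N$, divide this side into equal parts by points $b_0,\dots,b_N$, from left to right. Put $b_i':=a_\Delta+\rho(b_i-a_\Delta)$.

The diagonals of the trapezoid $Q_i$ with vertices $b_{i-1},b_i,b_i',b_{i-1}'$ meet at a point $m_i$ and cut $Q_i$ into four triangles. Discard the upper one and keep the other three:

| Triangle | Vertices | Apex |
|---|---|---|
| left | $b_{i-1},\,m_i,\,b_{i-1}'$ | $b_{i-1}'$ |
| lower | $b_{i-1},\,b_i,\,m_i$ | $m_i$ |
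| right | $b_i,\,m_i,\,b_i'$ | $b_i'$ |

We call these $3N$ triangles the *children* of $\Delta$. They are ordered first by $i$ and then as in the table.

**Lemma 3.7.**

(i) *The children have total area at least $(1-2\rho^2)|\Delta|$. Each has diameter at most $(1-\rho+1/N)\,\mathrm{diam}\,\Delta$.*

(ii) *For fixed $\Delta$ and $\rho$, the supremum of $\|u_{\Delta'}(z)-u_\Delta(z)\|$ over all children $\Delta'$ and all $z\in\mathrm{int}\,\Delta'$ tends to $0$ as $N\to\infty$.*

(iii) *For each child $\Delta'$ there are nonconstant affine functions $\ell_0,\ell_1$, both nonpositive on all preceding children, such that $\ell_0\ge0\ge\ell_1$ on $\Delta'$ and $\ell_1(a_{\Delta'})=0$. The same holds for the reversed order.*

*Proof.* (i) The part of $\Delta$ above the trapezoids has area $\rho^2|\Delta|$. The discarded part of $Q_i$ has area $\rho^2(1+\rho)^{-2}|Q_i|$. The diameter bound holds for the vertices of $Q_i$ by the triangle inequality.

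(ii) For a child $\Delta'\subset Q_i$ and $z\in\mathrm{int}\,\Delta'$, both $a_{\Delta'}-z$ and $a_\Delta-z$ lie in the convex cone generated by the four vectors $b_k'-b_j$, where $j,k\in\{i-1,i\}$. These vectors are within $2\,\mathrm{diam}\,\Delta/N$ of $(1-\rho)(a_\Delta-b_i)$, whose length is bounded below independently of $i$ and $N$.

(iii) The trapezoids $Q_1,\dots,Q_{i-1}$ lie to the left of each of the four lines $b_jb_k'$ with $j,k\in\{i-1,i\}$, because their vertices do. Take $\ell_0$ and $\ell_1$ to be positive to the right of their zero lines, and choose these lines, respectively, as follows:

- for the left triangle, $b_{i-1}b_{i-1}'$ and $b_ib_{i-1}'$;
- for the lower triangle, $b_{i-1}b_i'$ and $b_ib_{i-1}'$;
- for the right triangle, $b_ib_{i-1}'$ and $b_ib_i'$.

The required signs hold at all vertices. The reversed order is symmetric. □

The ordering in (iii) allows us to isolate any one child by a convex function that increases toward the apex on all the others.

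**Lemma 3.8.** *Let $C$ be a compact subset of the union of the interiors of the children of $\Delta$. Define $u$ on $C$ by $u:=u_{\Delta''}$ on each child $\Delta''$. Let $\Delta'$ be a child that meets $C$. Then there is a convex $C^\infty$ function $h\ge0$ on $\mathbb R^2$ that vanishes near $C\cap\Delta'$ and satisfies $\langle\nabla h,u\rangle>0$ on $C\setminus\Delta'$.*

*Proof.* The children divide $C$ into disjoint compact sets, and $u$ is continuous on $C$. Put $C':=C\cap\Delta'$. Let $\mathcal G$ be the set of convex $C^\infty$ functions $g\ge0$ on $\mathbb R^2$ that vanish near $C'$ and satisfy $\langle\nabla g,u\rangle>0$ on $C\cap\{g>0\}$. Then $0\in\mathcal G$. Since $\nabla g=0$ wherever $g=0$, the set $\mathcal G$ is closed under positive linear combinations. Let
$$P:=\{z\in C\mid g(z)=0\ \ \forall g\in\mathcal G\}\supset C'.$$
By compactness, every compact subset of $C\setminus P$ admits a single $g\in\mathcal G$ that is positive on it. It therefore suffices to prove that $P=C'$.

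Suppose not. Then the first or the last child meeting $P$ differs from $\Delta'$. Call it $\Delta''$, and take $\ell_0,\ell_1$ for it from Lemma 3.7(iii), using the order in which it comes last. Since $P$ is compact and lies in the interiors of the children, there is $\varepsilon>0$ such that
$$\ell_1<-\varepsilon\ \text{ on }P,\qquad\ell_0<-\varepsilon\ \text{ on }P\setminus\Delta'',\qquad\ell_0>0\ \text{ on }P\cap\Delta''.$$
By the intermediate value theorem, some convex combination $\ell$ of $\ell_0$ and $\ell_1$ has $\max_{P\cap\Delta''}\ell=-\varepsilon$. Then $\ell<-\varepsilon$ on $P\setminus\Delta''$, so every maximizer $z$ of $\ell$ on $P$ lies in $\Delta''$. Moreover $\ell(a_{\Delta''})\ge0>\ell(z)$, which means that $\langle\nabla\ell,u(z)\rangle>0$.

By compactness, we can choose $\beta$ with $\max_{C'}\ell<\beta<\max_P\ell$ such that $\langle\nabla\ell,u\rangle>0$ on $P\cap\{\ell\ge\beta\}$. The compact set
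$$R:=\{z\in C\mid\ell(z)\ge\beta,\ \langle\nabla\ell,u(z)\rangle\le0\}$$
is then disjoint from $P$. Take $g\in\mathcal G$ positive on $R$, and put $\tilde g:=\psi(\ell-\beta)+\lambda g$.

For large $\lambda>0$, we have $\langle\nabla\tilde g,u\rangle>0$ on $R$. On $C\setminus R$, each summand has a nonnegative derivative along $u$, and this derivative is positive wherever the summand is positive. Also, $\tilde g$ vanishes near $C'$. Hence $\tilde g\in\mathcal G$. But $\tilde g>0$ at the maximizers of $\ell$ on $P$, contradicting the definition of $P$. □

**Theorem 3.9.** *Let $\omega:(0,\infty)\to(0,\infty)$ be any function. There are a compact set $E\subset\mathbb R^2$ with $|E|>0$, a continuous unit vector field $u$ on $E$, and a $C^\infty$ function $F:\mathbb R^2\to C(E,\mathbb R)$ with the following properties. The function $F$ is strictly $K$-convex for the cone $K$ of nonnegative functions, and for every $\bar x\in E$:*

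(i) *$S(\bar x)=\{\bar x\}$ and $-u(\bar x)\in L(\bar x)$, so Abadie's condition fails;*

(ii) $0\in\mathrm{bd}(\partial_KF(\bar x))$;

(iii) $\displaystyle\liminf_{s\downarrow0}\ r_{\bar x}(\bar x-su(\bar x))/\omega(s)=0$.

*In particular, for $\omega(s)=e^{-1/s}$, (CIE) has no Hölder error bound at any point of $E$.*

*Proof.* *Step 1: the induction.* For each $k\ge0$ we construct a finite family $\mathcal T_k$ of triangles with disjoint interiors and a compact set $E_k$ in the union of these interiors. Define $u_k$ on $E_k$ by $u_k:=u_\Delta$ on each $\Delta\in\mathcal T_k$. We also construct $\mu_k>0$ and, for each $\Delta\in\mathcal T_k$ meeting $E_k$, a convex $C^\infty$ function $g_\Delta\ge0$ such that:

- (a) $g_\Delta$ vanishes near $E_k\cap\Delta$;
- (b) $\langle\nabla g_\Delta(z),w\rangle>0$ whenever $z\in E_k\setminus\Delta$ and $\|w-u_k(z)\|\le\mu_k$;
- (c) if $k\ge1$, then $\nabla^2g_\Delta(z)$ is positive definite whenever $d(z,\Delta)>2\,\mathrm{diam}\,\Delta$.

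Start with one triangle $\Delta_0$ of area $1$ and a compact set $E_0\subset\mathrm{int}\,\Delta_0$ with $|E_0|\ge3/4$. Put $g_{\Delta_0}:=0$ and $\mu_0:=1$.

Given stage $k-1$, put $\rho_k:=1/(4k)$. Let $\mathcal T_k$ consist of all children of the members of $\mathcal T_{k-1}$, with parameters $\rho_k$ and $N_k$. Here $N_k\ge2/\rho_k$ is so large that each supremum in Lemma 3.7(ii) is at most $\mu_{k-1}/2$. By Lemma 3.7(i), there is a compact set $E_k\subset E_{k-1}$ in the interiors of the new triangles with
$$|E_k|\ge|E_{k-1}|-2\rho_k^2-2^{-k-2}.$$

Let $\Delta'\in\mathcal T_k$ meet $E_k$, and let $\Delta$ be its parent. Take $h$ from Lemma 3.8 with $C=E_k\cap\Delta$, and set
$$g_{\Delta'}(z):=h(z)+\lambda g_\Delta(z)+\varepsilon\,\psi\big(\|z-a_{\Delta'}\|^2-4(\mathrm{diam}\,\Delta')^2\big).$$
Properties (a) and (c) hold for all $\lambda,\varepsilon>0$.

On $E_k\cap\Delta$ we have $\nabla g_\Delta=0$. On the compact set $E_k\setminus\Delta$ we have $\langle\nabla g_\Delta,u_k\rangle>0$, by (b) at stage $k-1$. Taking first $\lambda$ large and then $\varepsilon$ small, we obtain $\langle\nabla g_{\Delta'},u_k\rangle>0$ on the compact set $E_k\setminus\Delta'$. As $\mathcal T_k$ is finite, (b) holds for some positive $\mu_k\le\mu_{k-1}/2$.

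*Step 2: the limit set.* Put $E:=\bigcap_kE_k$. Since $\sum_k2\rho_k^2<1/4$, we have $|E|\ge1/4$. At stage $k$, diameters are multiplied by at most $1-\rho_k/2$. As $\sum_k\rho_k=\infty$, they tend to $0$ uniformly.

On $E$ we have $\|u_{k+1}-u_k\|\le\mu_k/2$. Hence $u_k$ converges uniformly to a continuous unit field $u$ with $\|u-u_k\|\le\mu_k$. By (a) and (b), every $g_\Delta$ satisfies

$$g_\Delta=0\ \text{ near }E\cap\Delta,\qquad\langle\nabla g_\Delta,u\rangle>0\ \text{ on }E\setminus\Delta.\tag{3.3}$$

Both $E\cap\Delta$ and $E\setminus\Delta$ are compact.

*Step 3: the function.* Define $G_k:\mathbb R^2\to C(E,\mathbb R)$ by $G_k(z)(t):=g_\Delta(z)$ for $t\in E\cap\Delta$ and $\Delta\in\mathcal T_k$. Each $G_k$ is $C^\infty$, $K$-convex and nonnegative. By (3.3) and compactness, there are $s_k\in(0,1/k)$ with

$$G_j(z-s_ku(z))\le_KG_j(z)\qquad\forall z\in E,\ \forall j\le k.\tag{3.4}$$

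Choose $\gamma_j>0$ so small that all derivatives of $\gamma_jG_j$ of order at most $j$ have norm at most $2^{-j}$ on $B(0,j)$, and that

$$\gamma_j\|G_j(z)\|\le2^{-j}\min_{k\le j}\omega(s_k)\qquad\text{whenever }d(z,E)\le1.\tag{3.5}$$

Then $F:=\sum_{j\ge1}\gamma_jG_j$ is $C^\infty$. Write $f_t(z):=F(z)(t)$. By (a), $f_t\ge0=f_t(t)$. By (c) and the decay of the diameters, $\nabla^2f_t$ is positive definite on $\mathbb R^2\setminus\{t\}$. So $f_t$ is strictly convex, with unique minimizer $t$. Integrating against a nonzero positive measure on $E$ shows that $F$ is strictly $K$-convex.

*Step 4: verification.* Let $\bar x\in E$. The single inequality $f_{\bar x}(x)\le f_{\bar x}(\bar x)$ forces $x=\bar x$. By (3.3), $\langle\nabla f_t(\bar x),u(\bar x)\rangle\ge0$ for all $t\in E$. This proves (i).

It also shows that $\partial_KF(\bar x)$ lies in the half-plane $\{p\mid\langle p,u(\bar x)\rangle\ge0\}$. Since this subdifferential contains $\nabla f_{\bar x}(\bar x)=0$, (ii) follows.

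Finally, (3.4), (3.5) and the nonnegativity of $G_j(\bar x)$ give
$$r_{\bar x}(\bar x-s_ku(\bar x))\le\sum_{j>k}2^{-j}\omega(s_k)=2^{-k}\omega(s_k),$$
which proves (iii). The last assertion follows because $d(\bar x-s_ku(\bar x),S(\bar x))=s_k$. □

**Remark 3.10.** The cone in Theorem 3.9 has nonempty interior, so it satisfies the assumptions on the cone in both [21] and [9]. Those assumptions therefore do not ensure that the criterion $0\notin\mathrm{bd}(\partial_KF(\bar x))$ applies almost everywhere, even to smooth strictly convex data. By Theorem 3.5, the criterion does apply almost everywhere to each finite subfamily of $(f_t)_{t\in E}$.

**Remark 3.11.** The set $E$ is of the kind first constructed by Nikodym [16]: for each $x\in E$, the open ray $\{x+su(x)\mid s>0\}$ misses $E$. Indeed, $f_t(x+su(x))\ge f_t(x)>0=f_t(t)$ for $t\neq x$. Thus Lemma 3.1 fails for merely continuous fields. The additional content of Theorem 3.9 is that such a field can come from a convex system. Smooth convex counterexamples in the plane were obtained for other questions, by interpolation of sublevel sets, in [2]. A geometric precedent for Theorem 3.2 is Larman's theorem [12] that the relative boundaries of the proper faces of a convex body form a null subset of its boundary.

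**Remark 3.12.** Convexity cannot be replaced by smoothness in Corollary 3.4(i). A nonnegative $C^\infty$ function on $\mathbb R$ whose zero set is a Cantor set of positive measure has no error bound at any of its zeros, as one sees at the midpoints of short gaps. We do not know whether semialgebraicity can be omitted from Theorems 3.2 and 3.5 when $\dim Y<\infty$, or whether amenability can be omitted from Theorem 3.3.

## References

[1] A.S. Besicovitch and H.D. Ursell, Sets of fractional dimensions (V): on dimensional numbers of some continuous curves, *J. London Math. Soc.* 12 (1937) 18–25.

[2] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022) 553–603.

[3] J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981) 495–530.

[4] F. Cunningham, Jr., The Kakeya problem for simply connected and for star-shaped sets, *Amer. Math. Monthly* 78 (1971) 114–129.

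[5] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[6] D. Drusvyatskiy and A.S. Lewis, Generic nondegeneracy in convex optimization, *Proc. Amer. Math. Soc.* 139 (2011) 2519–2527.

[7] L.C. Evans and W. Gangbo, Differential equations methods for the Monge–Kantorovich mass transfer problem, *Mem. Amer. Math. Soc.* 137 (1999), no. 653.

[8] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952) 263–265.

[9] C. Hu and Q. He, Perturbation of error bounds for vector-valued functions, *Pac. J. Optim.* 17 (2021) 321–335.

[10] N.Q. Huy, N.H. Hung, N.V. Tuyen and H.N. Tuan, Error bounds for a class of cone-convex inclusion problems, arXiv:2502.04716 (2025).

[11] A.Y. Kruger, M.A. López and M.A. Théra, Perturbation of error bounds, *Math. Program.* 168 (2018) 533–554.

[12] D.G. Larman, On a conjecture of Klee and Martin for convex bodies, *Proc. London Math. Soc.* 23 (1971) 668–682.

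[13] W. Li, Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities, *SIAM J. Optim.* 7 (1997) 966–978.

[14] B.F. Lourenço, Amenable cones: error bounds without constraint qualifications, *Math. Program.* 186 (2021) 1–48.

[15] H. Mirkil, New characterizations of polyhedral cones, *Canad. J. Math.* 9 (1957) 1–4.

[16] O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, *Fund. Math.* 10 (1927) 116–168.

[17] S.M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM J. Control* 13 (1975) 271–273.

[18] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[19] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* 4 (1979) 425–430.

[20] J.F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.* 10 (2000) 1228–1248.

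[21] X.Y. Zheng and K.F. Ng, Stability of error bounds for conic subsmooth inequalities, *ESAIM Control Optim. Calc. Var.* 25 (2019), article 55.
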